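# How Optimistic Is the Average-Mixing Time? A Sharp Comparison with Mixing from a Warm Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average-mixing time of a Markov chain measures convergence from a typical state. Convergence from a warm start is a weaker requirement, and it is the one that covariance and large-set conductance estimates deliver. For every stationary distribution on a countable space and every small enough precision, we determine the largest possible ratio of the two times up to universal constants. The ratio stays bounded as the precision tends to zero exactly when the stationary distribution has a finite Rényi entropy of some order below one. In terms of mixing coefficients, the classical inequality $2\alpha\le\beta$ can be reversed after a dilation of time. Neither reversibility nor a spectral gap is assumed. We also obtain a Cheeger inequality for the average-mixing time, and show that $\beta(t)\sim2\alpha(t)$ whenever either sequence is regularly varying.

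## 1 Introduction

Let $P$ be an ergodic transition operator on a countable space $\mathcal X$, with stationary distribution $\pi$. Its average-mixing time is

$$t^\sharp(\xi)=\min\{t\ge1:\beta(t)\le\xi\},\qquad \beta(t)=\sum_{x}\pi(x)\,\|P^t(x,\cdot)-\pi\|_{\mathsf{TV}}.$$

Wolfer and Alquier (2024) proposed it as an optimistic replacement for the worst-case mixing time. It ignores traps of small stationary mass, it is finite for every ergodic chain, and it controls the deviations of ergodic averages.

It is, however, hard to bound. The sequence $\beta$ is not sub-multiplicative. The general upper bounds of Wolfer and Alquier go through a spectral gap or a geometric convergence rate, and a single small trap can spoil both.

There is a still more optimistic criterion. For the stationary chain $X_0,X_1,\dots$, put

$$t^\flat(\xi)=\min\{t\ge1:\alpha(t)\le\xi\},\qquad \alpha(t)=\sup_{A,B\subset\mathcal X}\big|\mathbb P(X_0\in A,X_t\in B)-\pi(A)\pi(B)\big|.$$

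Here $\alpha$ is Rosenblatt's strong mixing coefficient. Up to a factor of two, it is the distance to stationarity from the worst initial law $\mu\le2\pi$, so we call $t^\flat$ the *warm-mixing time*. It concerns initial laws that are already spread over half of the stationary mass, whereas $t^\sharp$ concerns point masses. Since $2\alpha\le\beta$, we always have $t^\flat(\xi/2)\le t^\sharp(\xi)$.

This paper asks how much pessimism is left in the average-mixing time. *Given $\pi$, how much larger than $t^\flat$ can $t^\sharp$ be?*

### 1.1 Related work

#### 1.1.1 Strong mixing and $\beta$-mixing

For stationary countable chains, $\alpha(t)\to0$ and $\beta(t)\to0$ are equivalent (Bradley, 2005, Theorem 3.2). Bolthausen (1980) related polynomially weighted sums of the $\alpha(t)$ to moments of return times. Rio (2017, Chapter 9) compares the two sequences through subgeometric summability conditions. These results concern the asymptotics of a fixed chain, and do not compare the two times at a given precision uniformly over chains. Bradley (2022) constructs reversible chains for which both sequences have a prescribed order of decay.

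At a single lag, $\beta$ is at most of order $\sqrt{|\mathcal X|}\,\alpha$ (Bradley, 1983). This bound is vacuous until $\alpha$ falls below the order $|\mathcal X|^{-1/2}$. Our comparison applies as soon as $\alpha\le1/200$, on any countable space.

#### 1.1.2 Mixing from a typical state

The time $t^\sharp$ was studied by Münch and Salez (2023). Berestycki et al. (2018) showed that a typical start speeds up the walk on the giant component of a random graph. Espuny Díaz et al. (2022) gave sufficient conditions for logarithmic average mixing on graphs with small bottlenecks.

Kale et al. (2013), and recently Peng and Shen (2026), analyze walks of random length started from most vertices of a large induced expander. Chakraborti et al. (2022) go in the opposite direction, from well-mixing vertices to an almost spanning expander. For general chains, Lovász and Simonovits (1993) showed that the conductance of large sets controls mixing from a warm start. Our main theorem converts any bound on the warm-mixing time into a bound from a typical state, at a deterministic time.

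### 1.2 Main contributions

#### 1.2.1 Two reverse inequalities

We show that the failure of sub-multiplicativity of $\beta$ is controlled by $\alpha$ (Theorem 2.1):

$$\beta(r+t+s)\le2\alpha(t)+2\beta(r)\beta(s).$$

As a consequence, $\beta(t)/\alpha(t)\to2$ whenever either sequence is regularly varying. We also prove (Theorem 2.2) that, with $H$ the Shannon entropy,

$$\beta\big((2n+1)t\big)\le18\,\alpha(t)+\frac{H(\pi)}{n}.$$

#### 1.2.2 The largest ratio for each stationary distribution

Let $\sigma_m$ be the mass of the $\lfloor\xi^{-m}\rfloor$ most likely states. Our main result (Theorems 3.1 and 3.2) implies that, for every $\pi$ and every small enough $\xi$,

$$\sup_{P:\ \pi P=\pi}\ \frac{t^\sharp(3\xi)}{t^\flat(\xi)}\ \asymp\ \min\{m\ge1:(1-\sigma_m)^m\le\xi\},$$

with universal constants. For the uniform distribution on $d$ states, the supremum is of order $1+\log d/\log(1/\xi)$, for all $d$ and all $\xi\le1/200$.

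### 1.3 Notation and setting

The distribution $\pi$ is positive on the finite or countably infinite set $\mathcal X$. We denote by $\mathcal W_\pi$ the set of irreducible aperiodic transition operators with stationary distribution $\pi$, and by $\Pi$ the operator whose rows all equal $\pi$. Throughout, $P\in\mathcal W_\pi$ and $X_0\sim\pi$. We call $P$ lazy when $P(x,x)\ge1/2$ for all $x$. We write $\|\pi\|_r=(\sum_x\pi(x)^r)^{1/r}$, so that $\|\pi\|_{1/2}\le|\mathcal X|$.

For discrete random variables $U,V$, let

$$\beta(U,V)=\mathbb E\,\|\mathcal L(V\mid U)-\mathcal L(V)\|_{\mathsf{TV}},$$

so that $\beta(t)=\beta(X_0,X_t)$. The sequences $\alpha$ and $\beta$ are non-increasing, tend to zero, and satisfy $2\alpha\le\beta$ (Bradley, 2005).

Logarithms are natural. The letter $C$ denotes a universal constant whose value may change between occurrences. We have not tried to optimize constants.

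### 1.4 Outline

Section 2 presents the warm-mixing time and the two reverse inequalities. Section 3 contains the comparison for a given stationary distribution. Section 4 draws consequences for particular tails, for conductance and for ergodic averages. The longer proofs are collected in the appendix.

## 2 The warm-mixing time

We first record three known properties of $\alpha$. The Hilbert space inequality goes back to Dehling and Philipp (1982).

**Lemma 2.1.** *Let $t\ge1$.*

1. *For $f,g:\mathcal X\to[0,1]$, we have $|\operatorname{Cov}(f(X_0),g(X_t))|\le\alpha(t)$.*
2. *For maps $\phi,\psi$ from $\mathcal X$ to the unit ball of a real Hilbert space,*
$$\mathbb E\langle\phi(X_0),\psi(X_t)\rangle\le\langle\mathbb E_\pi\phi,\mathbb E_\pi\psi\rangle+8\alpha(t).$$
3. *We have $\alpha(t)\le\sup_{\mu\le2\pi}\|\mu P^t-\pi\|_{\mathsf{TV}}\le2\alpha(t)$, where $\mu$ ranges over probability distributions.*

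*Proof.* For the first claim, write $f$ and $g$ as integrals of the indicators of their level sets.

For the second, let $D(x,y)=\pi(x)(P^t(x,y)-\pi(y))$. By the first claim, $|\sum D(x,y)f(x)g(y)|\le4\alpha(t)$ whenever $|f|,|g|\le1$. Grothendieck's inequality states that, for a finite real matrix, replacing the products $f(x)g(y)$ by inner products of vectors of norm at most one increases the supremum by a factor of at most $K_G<2$ (Krivine, 1979). We apply it to finite submatrices of $D$ and pass to the limit, using that $D$ is absolutely summable.

For the third, note that $\mu P^t(B)-\pi(B)=\operatorname{Cov}((\mu/\pi)(X_0),\mathbf 1_B(X_t))$. The first claim gives the upper bound. The choice $\mu=(1+\mathbf 1_A-\pi(A))\pi$ gives the lower bound. ∎

### 2.1 A substitute for sub-multiplicativity

**Theorem 2.1.** *For all $r,s,t\ge1$,*

$$\beta(r+t+s)\le2\alpha(t)+2\beta(r)\beta(s).$$

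*Proof.* Put $\Delta_n=P^n-\Pi$, so that $\Delta_{r+t+s}=\Delta_rP^t\Delta_s$. Define

$$f(x)=\frac1{2\pi(x)}\sum_w\pi(w)|\Delta_r(w,x)|,\qquad g(y)=\frac12\sum_z|\Delta_s(y,z)|.$$

These are the total variation distances from $\pi$ of $\mathcal L(X_0\mid X_r=x)$ and of $P^s(y,\cdot)$. They take values in $[0,1]$, and their $\pi$-means are $\beta(r)$ and $\beta(s)$. By the triangle inequality,

$$\beta(r+t+s)\le\frac12\sum_{w,x,y,z}\pi(w)|\Delta_r(w,x)|\,P^t(x,y)\,|\Delta_s(y,z)|=2\,\mathbb E[f(X_0)g(X_t)].$$

We conclude with Lemma 2.1.1. ∎

A positive sequence $a$ is regularly varying with index $-b$ if $a(k_n)/a(n)\to c^{-b}$ whenever $k_n/n\to c\in(0,\infty)$.

**Corollary 2.1.** *If $\alpha$ or $\beta$ is regularly varying, then $\beta(t)/\alpha(t)\to2$.*

For instance, $\alpha(t)\sim ct^{-b}$ holds if and only if $\beta(t)\sim2ct^{-b}$, with no condition on $\pi$.

### 2.2 Under finite entropy

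Theorem 2.1 improves a bound on $\beta$ that is already small. The next lemma provides the initial bound. It says that when $\alpha(1)$ is small, the chain forgets any variable of limited entropy.

**Lemma 2.2.** *Let $U$ be a discrete random variable that is conditionally independent of $(X_1,X_2,\dots)$ given $X_0$, and let $n\ge1$.*

1. *We have $\beta(U,X_n)^2\le8\alpha(1)+H(U)/(2n)$.*
2. *Suppose that $\alpha(1)\le\xi$ for some $\xi\in(0,1)$, that $U$ takes at most $N$ values, and that $n\ge8\log(N/\xi)/\log(1/\xi)$. Then $\beta(U,X_{n+1})\le12\,\xi^{1/8}$.*

*Proof sketch.* Let $R_j$ be the likelihood ratio of $(U,X_j)$ against independence. The mean of $\sqrt{R_{j+1}/R_j}$ is a correlation between two unit vectors, which Lemma 2.1.2 controls. The product of these ratios telescopes, and we compare arithmetic and geometric means. Comparing conditional laws at consecutive times is a familiar step in the entropy method for random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015). The full proof is in Appendix A.2. ∎

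**Theorem 2.2.** *For all $n,t\ge1$,*

$$\beta(nt)^2\le8\alpha(t)+\frac{H(\pi)}{2n},\qquad \beta\big((2n+1)t\big)\le18\alpha(t)+\frac{H(\pi)}n.$$

*Proof.* Apply Lemma 2.2.1 to $P^t$ with $U=X_0$. Then apply Theorem 2.1 with $r=s=nt$. ∎

## 3 Comparison for a given stationary distribution

Theorem 2.2 has explicit constants, but Shannon entropy does not give the right order of the ratio. The following index does.

**Definition 3.1.** Let $\xi\in(0,1/200]$. Let $\sigma_m$ be the total mass of the $\lfloor\xi^{-m}\rfloor$ most likely states, with $\sigma_m=1$ if there are fewer states. Define

$$\Lambda^+(\pi,\xi)=\min\{m\ge1:(1-\sigma_m)^m\le\xi\ \text{ and }\ \sigma_m\ge2\xi\}.$$

Define $\Lambda^-(\pi,\xi)$ in the same way, with $\xi/4$ in place of $2\xi$.

The index balances two delays. In $m$ multiples of the warm-mixing time, the chain can forget about $m\log(1/\xi)$ nats. It must also have reached a set of states that can be described with that much information, and $(1-\sigma_m)^m$ is the probability that $m$ independent draws miss that set. The second condition excludes sets so light that they could be a trap.

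**Remark 3.1.** Both indices are finite, and $\Lambda^-\le\Lambda^+$. They are equal when $\sigma_1\ge2\xi$, and hence for every $\pi$ once $\xi$ is small enough. They are also equal whenever $\Lambda^-\le1/\xi$. Indeed, $m\le1/\xi$ and $\sigma_m<2\xi$ would give $(1-\sigma_m)^m\ge e^{-2m\sigma_m}>e^{-4}>\xi$.

### 3.1 Upper bound

**Theorem 3.1.** *There is a universal constant $C$ such that, for every $\pi$, every $P\in\mathcal W_\pi$ and every $\xi\le1/200$,*

$$t^\sharp(3\xi)\le t^\sharp(2\xi+32\xi^2)\le C\,\Lambda^+(\pi,\xi)\,t^\flat(\xi).$$

*Proof sketch.* We wait until the chain visits one of the most likely states. Given the time and place of that visit, the future is independent of $X_0$. This pair takes few values, so Lemma 2.2 shows that it is soon forgotten, up to an error that is a power of $\xi$. A bounded number of applications of Theorem 2.1 lowers the error to $2\xi+32\xi^2$. See Appendix A.3. ∎

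### 3.2 Lower bound

**Theorem 3.2.** *For every $\pi$ and every $\xi\le1/200$, there is a reversible $P\in\mathcal W_\pi$ with*

$$t^\flat(\xi)=1,\qquad t^\sharp(3\xi)\ge t^\sharp(\sqrt\xi/2)\ge\Lambda^-(\pi,\xi)/40.$$

*Proof sketch.* We modify independent sampling so that transitions between two unlikely states follow a sparse expander. This barely changes $\alpha$. Yet the starting point can be recognized for many steps, provided the chain stays among the unlikely states. See Appendix A.4. ∎

Together, the two theorems answer the question of the introduction.

**Corollary 3.1.** *Let $\mathcal R(\pi,\xi)=\sup_{P\in\mathcal W_\pi}t^\sharp(3\xi)/t^\flat(\xi)$. For every $\pi$ and every $\xi\le1/200$,*

$$\Lambda^-(\pi,\xi)/40\le\mathcal R(\pi,\xi)\le C\,\Lambda^+(\pi,\xi).$$

*The same bounds hold if the supremum is restricted to reversible chains.*

## 4 Implications

### 4.1 Finite spaces and light tails

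Let $r\in(0,1)$. A state outside the $N$ most likely ones satisfies $\pi(x)^r\le\|\pi\|_r^r/(N+1)$. Summing $\pi(x)=\pi(x)^r\pi(x)^{1-r}$ over these states gives

$$1-\sigma_m\le\|\pi\|_r\,\xi^{m(1-r)/r}.\tag{1}$$

With $r=1/2$, this yields $\Lambda^+\le\lceil\log(\|\pi\|_{1/2}/\xi)/\log(1/\xi)\rceil$, and Theorem 3.1 takes the following form.

**Corollary 4.1.** *For every $P\in\mathcal W_\pi$ and every $\xi\le1/200$,*

$$t^\sharp(3\xi)\le C\,\frac{t^\flat(\xi)}{\log(1/\xi)}\,\log\frac{\|\pi\|_{1/2}}{\xi}.$$

For a reversible chain with relaxation time $t_{\mathsf{rel}}$, we have $\alpha(t)\le e^{-t/t_{\mathsf{rel}}}/4$. Corollary 4.1 therefore contains, up to constants, the spectral bound of Wolfer and Alquier (2024, Lemma 2.2). It replaces $t_{\mathsf{rel}}$ by $t^\flat(\xi)/\log(1/\xi)$, which is finite for every ergodic chain.

If $\pi$ is uniform on $d$ states, the condition $\sigma_m\ge\xi/4$ forces $m+2\ge\log d/\log(1/\xi)$. Hence

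$$\mathcal R(\pi,\xi)\asymp1+\frac{\log d}{\log(1/\xi)}\qquad\text{for all }d\text{ and all }\xi\le1/200.$$

### 4.2 Heavy tails

**Corollary 4.2.** *We have $\sup_{\xi\le1/200}\mathcal R(\pi,\xi)<\infty$ if and only if $\|\pi\|_r<\infty$ for some $r\in(0,1)$.*

*Proof.* If $\|\pi\|_r<\infty$, then by (1) a single $m$ gives $1-\sigma_m\le\xi$ for all $\xi\le1/200$. Thus $\Lambda^+$ is bounded.

Conversely, suppose that $\Lambda^-\le m$ for all $\xi$. The conditions in Definition 3.1 are monotone in $m$, so $1-\sigma_m\le\xi^{1/m}$. Taking $\xi=N^{-1/m}$ for large $N$, the mass outside the $N$ most likely states is at most $N^{-1/m^2}$. The state of rank $2N$ then has mass at most $N^{-1-1/m^2}$. Hence $\|\pi\|_r<\infty$ for $r$ close enough to one. ∎

The estimation bounds of Wolfer and Alquier require $\|\pi\|_r<\infty$ for some $r\le1/2$. Throughout that setting, the two times are therefore comparable at all small precisions, up to a constant factor in the precision and a factor in time that depends only on $\pi$.

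Finite Shannon entropy is not enough for this. If the mass outside the $N$ most likely states is of order $(\log N)^{-2}$, then $H(\pi)<\infty$. Yet Definition 3.1 gives $\mathcal R(\pi,\xi)\asymp\log(1/\xi)/\log\log(1/\xi)$ as $\xi\to0$.

### 4.3 Conductance of large sets

Write $Q(A,B)=\mathbb P(X_0\in A,X_1\in B)$ and

$$\Phi(\xi)=\inf\left\{\frac{Q(A,A^c)}{\pi(A)}:\ \xi\le\pi(A)\le\frac12\right\},$$

with $\Phi(\xi)=1$ if there is no such set.

**Corollary 4.3 (Cheeger inequality).** *For every lazy $P\in\mathcal W_\pi$, reversible or not, and every $\xi\le1/100$,*

$$\frac1{4\Phi(2\xi)}\le t^\sharp(\xi)\le\frac{C}{\Phi(\xi/9)^2}\log\frac{\|\pi\|_{1/2}}\xi.$$

In particular, on a connected graph with $d$ vertices, constant conductance of the sets of relative volume between $\xi/9$ and $1/2$ gives $t^\sharp(\xi)=O(\log(d/\xi))$ for the lazy walk. Nothing is assumed about the degrees or about smaller bottlenecks.

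### 4.4 Ergodic averages

Wolfer and Alquier (2024, Lemma 2.1) use average mixing to obtain a sufficient trajectory length for estimating stationary means. For lazy reversible chains, average mixing is also necessary, up to the factor $\Lambda^+$.

**Corollary 4.4.** *Let $P$ be lazy and reversible, and let $\xi\le1/200$. Suppose that $\operatorname{Var}\big(\frac1n\sum_{t=1}^n\mathbf 1_A(X_t)\big)\le\xi$ for every $A\subset\mathcal X$. Then $t^\sharp(3\xi)\le C\Lambda^+(\pi,\xi)\,n$.*

*Proof.* The spectrum of $P$ lies in $[0,1]$. Hence $c_A(t)=\operatorname{Cov}(\mathbf 1_A(X_0),\mathbf 1_A(X_t))$ is non-increasing, and the variance in the statement is at least $c_A(n)$. The Cauchy–Schwarz inequality for the positive operator $P^n$ gives $\alpha(n)\le\sup_Ac_A(n)\le\xi$. Now apply Theorem 3.1. ∎

### 4.5 Two states

Let $\mathcal X=\{0,1\}$, $P(0,1)=p$ and $P(1,0)=q$. Then

$$\beta(t)=2\alpha(t)=2\pi(0)\pi(1)|1-p-q|^t.$$

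Fix $\pi$ with $\pi(0)\pi(1)=\xi$, and let $p+q\to0$. We have $t^\flat(\xi)=\Lambda^+=1$, while $t^\sharp(\xi')\to\infty$ for every $\xi'<2\xi$. The leading term $2\xi$ in Theorem 3.1 is therefore optimal.

## 5 Conclusion

The worst-case mixing time can exceed the average-mixing time by an arbitrary factor, even on two states. The next step in optimism, from a typical start to a warm start, gains at most a factor that can be read off the stationary distribution. Bounds from a warm start can thus be used wherever $\beta$-mixing is required, at a known cost.

We have not determined the best constants or the ratio at precisions above $1/200$. The order of the ratio is also left open in the borderline cases where $\Lambda^+$ is much larger than $\Lambda^-$, which requires $\Lambda^->1/\xi$.

## A Proofs

### A.1 Proof of Corollary 2.1

Fix $\varepsilon\in(0,1/3)$, and put $r=\lfloor\varepsilon n\rfloor$ for large $n$.

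Suppose first that $\beta$ is regularly varying with index $-b$. Theorem 2.1 gives

$$2\alpha(n)\ge\beta(n+2r)-2\beta(r)^2.$$

The ratio $\beta(r)/\beta(n)$ is bounded and $\beta(r)\to0$. Hence $\liminf2\alpha(n)/\beta(n)\ge(1+2\varepsilon)^{-b}$.

Suppose now that $\alpha$ is regularly varying with index $-b$, and put $\rho=\beta/\alpha$. Theorem 2.1 gives

$$\rho(n)\le\frac{2\alpha(n-2r)}{\alpha(n)}+2\beta(r)\frac{\alpha(r)}{\alpha(n)}\,\rho(r).$$

The first term tends to $2(1-2\varepsilon)^{-b}$, and the coefficient of $\rho(r)$ tends to zero. Since $r<n$, induction shows that $\rho$ is bounded. The same inequality then yields $\limsup\rho(n)\le2(1-2\varepsilon)^{-b}$.

In both cases we let $\varepsilon\to0$ and use $2\alpha\le\beta$. ∎

### A.2 Proof of Lemma 2.2

Let $p$ be the law of $U$, restricted to its support. Define

$$f_j(u,y)=\frac{\mathbb P(U=u,X_j=y)}{p(u)\pi(y)},\qquad R_j=f_j(U,X_j),\qquad Z_j=\sqrt{R_{j+1}/R_j}.$$

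Then $\sum_up(u)f_j(u,y)=1$ and $\sum_y\pi(y)f_j(u,y)=1$. Almost surely, $0<R_j\le1/p(U)$. By the inequality of arithmetic and geometric means,

$$\left(\frac{R_n}{R_0}\right)^{1/(2n)}\le\frac1n\sum_{j=0}^{n-1}Z_j.\tag{2}$$

Let $b_j(u)=\sum_y\pi(y)\sqrt{f_j(u,y)}\le1$ be the Hellinger affinity between $\mathcal L(X_j\mid U=u)$ and $\pi$. Given $U=u$, the process is still Markov with operator $P$. By data processing, $b_j(u)$ is non-decreasing in $j$.

Fix $j<n$ and $L\ge0$. The vectors

$$\phi(y)=\Big(\sqrt{p(u)f_j(u,y)}\,\mathbf 1\{f_j(u,y)\ge L\}\Big)_u,\qquad\psi(z)=\Big(\sqrt{p(u)f_{j+1}(u,z)}\Big)_u$$

lie in the unit ball of $\ell_2$. The triple $(U,X_j,X_{j+1})$ has law $p(u)\pi(y)f_j(u,y)P(y,z)$, so

$$\mathbb E[Z_j;R_j\ge L]=\sum_{y,z}\pi(y)P(y,z)\langle\phi(y),\psi(z)\rangle.$$

Lemma 2.1.2 now gives

$$\mathbb E[Z_j;R_j\ge L]\le8\alpha(1)+\sum_up(u)\,b_{j+1}(u)\sum_y\pi(y)\sqrt{f_j(u,y)}\,\mathbf 1\{f_j(u,y)\ge L\}.\tag{3}$$

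**First claim.** We may assume $H(U)<\infty$. With $L=0$, (3) gives $\mathbb EZ_j\le8\alpha(1)+\mathbb E\,b_n(U)^2$. The mean of $\log R_j$ is the mutual information between $U$ and $X_j$, which lies in $[0,H(U)]$. Using $e^x\ge1+x$ in (2), we obtain

$$1-\frac{H(U)}{2n}\le\mathbb E\left(\frac{R_n}{R_0}\right)^{1/(2n)}\le8\alpha(1)+\mathbb E\,b_n(U)^2.$$

Two distributions with affinity $b$ are at total variation distance at most $\sqrt{1-b^2}$. By Jensen's inequality, $\beta(U,X_n)^2\le1-\mathbb E\,b_n(U)^2$, and the claim follows.

**Second claim.** Put $L=\xi^{-3/8}$ and $G=\{R_n\ge L^2\}$. Since $\sqrt f\le f/\sqrt L$ when $f\ge L$, (3) gives

$$\mathbb E[Z_j;R_j\ge L]\le8\xi+L^{-1/2}.$$

For the complementary event, stationarity gives

$$\mathbb EZ_j^2\le\sum_{u,y,z}p(u)\pi(y)P(y,z)f_{j+1}(u,z)=1$$

and

$$\mathbb P(R_j<L,\,G)\le L\sum_{u,y,z}p(u)\pi(y)P^{n-j}(y,z)\,\mathbf 1\{f_n(u,z)\ge L^2\}\le\frac1L.$$

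By the Cauchy–Schwarz inequality, $\mathbb E[Z_j;R_j<L,\,G]\le L^{-1/2}$. Altogether,

$$\mathbb E[Z_j;G]\le8\xi+2\xi^{3/16}.$$

The event $\{p(U)<\xi/N\}$ has probability at most $\xi$. On $G\cap\{p(U)\ge\xi/N\}$, the left side of (2) is at least $(\xi/N)^{1/(2n)}\ge\xi^{1/16}$. Therefore

$$\mathbb P(G)\le\xi+\xi^{-1/16}\big(8\xi+2\xi^{3/16}\big)\le11\,\xi^{1/8}.$$

Finally, for every $u$ and every $B\subset\mathcal X$,

$$\mathbb P(X_{n+1}\in B\mid U=u)-\pi(B)=\sum_y\pi(y)f_n(u,y)\big(P(y,B)-\pi(B)\big).$$

By Lemma 2.1.1, the terms with $f_n(u,y)<L^2$ sum to at most $L^2\xi=\xi^{1/4}$. The remaining terms sum to at most $\mathbb P(G\mid U=u)$. Taking the supremum over $B$ and averaging over $u$ gives

$$\beta(U,X_{n+1})\le\xi^{1/4}+\mathbb P(G)\le12\,\xi^{1/8}.\qquad∎$$

### A.3 Proof of Theorem 3.1

The first inequality holds because $32\xi\le1$. For the second, we replace $P$ by $P^{t^\flat(\xi)}$, so that $\alpha(1)\le\xi$. Let $m=\Lambda^+(\pi,\xi)$. We must find $n\le Cm$ with $\beta(n)\le2\xi+32\xi^2$.

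By definition of $m$, there is a set $S$ whose mass $\sigma=\pi(S)$ satisfies

$$|S|\le\xi^{-m},\qquad(1-\sigma)^m\le\xi,\qquad\sigma\ge2\xi.$$

**Step 1: reaching $S$.** Let $\tau=\min\{j\ge0:X_j\in S\}$ and $a_j=\mathbb P(\tau\ge j)$. We claim that

$$a_{24m}\le4\xi.\tag{4}$$

For $i,j\ge1$, the Markov property gives $a_{i+j}=\mathbb E[f(X_{i-1})g(X_i)]$, where $f(x)=\mathbb P(\tau\ge i\mid X_{i-1}=x)$ and $g(y)=\mathbb P(\tau\ge j\mid X_0=y)$. By Lemma 2.1.1,

$$a_{i+j}\le a_ia_j+\xi.\tag{5}$$

Since $a_1=1-\sigma$, iterating (5) yields $a_j\le(1-\sigma)^j+\xi/\sigma$. If $\sigma>1/2$, then $a_m\le3\xi$ and (4) holds.

If $\sigma\le1/2$, put $h=\lceil2/\sigma\rceil$, so that $a_h\le e^{-2}+1/2\le2/3$. Iterating (5) over blocks of length $h$ gives $a_{ih}\le(2/3)^i+3\xi$. This is at most $4\xi$ for $i=\lceil3\log(1/\xi)\rceil$. Moreover $\log(1/\xi)\le-m\log(1-\sigma)\le2\sigma m$, so

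$$ih\le\frac{12\log(1/\xi)}{\sigma}\le24m.$$

This proves (4).

**Step 2: forgetting the first visit.** Put $k=24m$. Let $U=(\tau,X_\tau)$ if $\tau<k$, and $U=\dagger$ otherwise. The variable $U$ takes at most $k|S|+1\le25m\,\xi^{-m}\le\xi^{-2m}$ values.

On $\{U\ne\dagger\}$, the law of $X_{k+n}$ given $(X_0,U)$ is $P^{k+n-\tau}(X_\tau,\cdot)$, which depends on $U$ only. By convexity of total variation and (4),

$$\beta(k+n)\le\beta\big((X_0,U),X_{k+n}\big)\le\beta(U,X_{k+n})+4\xi.\tag{6}$$

As $U$ is a function of $X_0,\dots,X_{k-1}$, Lemma 2.2 applies to $U$ and the stationary chain $(X_{k+j})_{j\ge0}$. Let $\xi_0=64^{-16}$, and define $\gamma\in(0,1/16)$ by $\xi_0^\gamma=0.96$.

If $\xi\le\xi_0$, we use Lemma 2.2.2 with $N=\xi^{-2m}$ and $n=24m\ge8(2m+1)$. Then (6) gives

$$4\beta(48m+1)\le64\,\xi^{1/8}\le\xi^{1/16}\le\xi^\gamma.$$

If $\xi_0<\xi\le1/200$, we use Lemma 2.2.1 with $n=m\lceil\xi_0^{-1}\log(1/\xi_0)\rceil$. Since $H(U)\le2m\log(1/\xi)$, we have $H(U)/(2n)\le\xi$. Then (6) gives

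$$4\beta(k+n)\le12\sqrt\xi+16\xi\le0.96\le\xi^\gamma.$$

In both cases there is $n_0\le Cm$ with $4\beta(n_0)\le\xi^\gamma$.

**Step 3: lowering the error.** Put $n_{j+1}=2n_j+1$ and $c_j=4\beta(n_j)$. Theorem 2.1 gives

$$c_{j+1}\le8\xi+c_j^2/2\le\max\{16\xi,c_j^2\}.$$

By induction, $c_j\le\max\{16\xi,\xi^{\gamma2^j}\}$. For the universal integer $J=\lceil\log_2(1/\gamma)\rceil$, we obtain $\beta(n_J)\le4\xi$. One more application of Theorem 2.1 gives $\beta(n_{J+1})\le2\xi+32\xi^2$. Finally, $n_{J+1}\le2^{J+1}(n_0+1)\le Cm$. ∎

### A.4 Proof of Theorem 3.2

If $\Lambda^-\le40$, take $P=\Pi$. Otherwise let $m=\Lambda^--1\ge40$ and $j=\lfloor m/40\rfloor$. Since $j+1\ge\Lambda^-/40$ and $3\xi\le\sqrt\xi/2$, it suffices to construct a reversible $P\in\mathcal W_\pi$ with

$$\alpha(1)\le\xi,\qquad\beta(j)>\sqrt\xi/2.$$

Let $S$ consist of the $\lfloor\xi^{-m}\rfloor$ most likely states. Put $T=S^c$, $\sigma=\pi(S)$ and $q=\pi(T)$. By minimality of $\Lambda^-$, either $q^m>\xi$ or $\sigma<\xi/4$. In both cases $q>\xi$. Every state of $T$ has mass at most $\xi^m$, so every atom of $\nu=\pi(\cdot\mid T)$ is at most $\theta=\xi^{m-1}$.

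**A sparse kernel on $T$.** We use the Margulis–Gabber–Galil expanders (Hoory et al., 2006, Theorem 8.2). For every $\ell$ there is an $8$-regular multigraph on $\ell^2$ vertices whose walk matrix $W$ has norm at most $\lambda=5\sqrt2/8$ on mean-zero vectors.

Take $M=\ell^2$ with $\ell=\lfloor\theta^{-1/2}\rfloor$, and take $r=\lceil9\log(1/\xi)\rceil$. Then

$$\theta\le1/M\le4\theta,\qquad\lambda^r\le\xi,\qquad3\cdot8^r\le\xi^{-20}.$$

Partition $[0,1)$ into half-open intervals $I_x$ of length $\nu(x)$, for $x\in T$. Partition it also into $M$ equal half-open intervals $J_i$, which we call cells and identify with the vertices of the graph. Define

$$K(x,y)=\frac M{\nu(x)}\sum_{i,i'}|I_x\cap J_i|\,W^r(i,i')\,|J_{i'}\cap I_y|.$$

A step of $K$ draws a uniform point of $I_x$, moves its cell by $r$ steps of $W$, draws a uniform point of the new cell, and returns the state whose interval contains that point. The kernel $K$ is $\nu$-reversible.

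For $A\subset T$, the function $u_A(i)=M\sum_{x\in A}|I_x\cap J_i|$ takes values in $[0,1]$. Under the uniform law it has mean $\nu(A)$ and variance at most $1/4$. Hence, for $A,B\subset T$,

$$\Big|\sum_{x\in A}\nu(x)K(x,B)-\nu(A)\nu(B)\Big|=\Big|\frac1M\,u_A^{\top}W^ru_B-\nu(A)\nu(B)\Big|\le\frac\xi4.\tag{7}$$

Each $I_x$ meets at most two cells, and these are adjacent in $[0,1)$. By induction, from a given state, at most $(3\cdot8^r)^j$ cells can be reached at the end of the $j$th expander stage. The intervals meeting these cells are covered by three times as many cells. Thus

$$\nu\{y:K^j(x,y)>0\}\le\frac{3\,\xi^{-20j}}M\le12\,\xi^{m/2-1}\le\xi.$$

Let $F=\{(x,y)\in T^2:K^j(x,y)>0\}$. Then $(\pi\otimes\pi)(F)\le\xi$, so any chain in $\mathcal W_\pi$ satisfies

$$\beta(j)\ge\mathbb P\big((X_0,X_j)\in F\big)-\xi.\tag{8}$$

**The case $q^m>\xi$.** Set $P(x,y)=qK(x,y)$ for $x,y\in T$, and $P(x,y)=\pi(y)$ otherwise. This operator is stochastic and $\pi$-reversible. It is irreducible and aperiodic, because every transition into or out of a state of $S$ has positive probability.

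The law of $(X_0,X_1)$ differs from $\pi\otimes\pi$ only on $T^2$, where the difference is $q^2\nu(x)(K(x,y)-\nu(y))$. By (7), $\alpha(1)\le\xi/4$.

The chain stays in $T$ at times $0,\dots,j$ with probability $q^{j+1}\ge q^{m/2}>\sqrt\xi$. On this event, $(X_0,X_j)\in F$ almost surely. By (8), $\beta(j)>\sqrt\xi-\xi>\sqrt\xi/2$.

**The case $\sigma<\xi/4$.** Let $P_0$ act as the identity on $S$ and as $K$ on $T$. Set $P=(1-1/m)P_0+\Pi/m$, which is a reversible element of $\mathcal W_\pi$. For $A,B\subset\mathcal X$, (7) gives

$$\sum_{x\in A}\pi(x)P_0(x,B)-\pi(A)\pi(B)\le\sigma+(q-q^2)\nu(A)\nu(B)+\frac\xi4\le2\sigma+\frac\xi4\le\xi.$$

Replacing $B$ by its complement changes the sign of the left side. Passing from $P_0$ to $P$ multiplies it by $1-1/m$. Hence $\alpha(1)\le\xi$.

Finally, $\mathbb P((X_0,X_j)\in F)\ge q(1-1/m)^j\ge1/2$, and (8) concludes the proof. ∎

### A.5 Proof of Corollary 4.3

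**Lower bound.** Let $t=t^\sharp(\xi)$ and $2\xi\le\pi(A)\le1/2$. A union bound gives $\mathbb P(X_0\in A,X_t\notin A)\le tQ(A,A^c)$. Therefore

$$\frac{\pi(A)}2\ge\xi\ge2\alpha(t)\ge\pi(A)-2tQ(A,A^c),$$

and $Q(A,A^c)/\pi(A)\ge1/(4t)$.

**Upper bound.** Put $\eta=\xi/9$ and $\Phi=\Phi(\eta)$, which we may assume positive. We first bound $t^\flat$. This part is standard: it is a variant of the bound of Lovász and Simonovits (1993), obtained through a weak Poincaré inequality in the sense of Röckner and Wang (2001).

Let $\mathcal E(f)=\frac12\mathbb E(f(X_0)-f(X_1))^2$. Let $f:\mathcal X\to[0,1]$ have median $c$, and let $g$ be the positive or negative part of $f-c$. For $s>0$, the set $A_s=\{g^2>s\}$ has mass at most $1/2$, so $Q(A_s,A_s^c)\ge\Phi\,(\pi(A_s)-\eta)$. Integrating over $s\in(0,\|g\|_\infty^2)$ and using stationarity gives

$$\Phi\,\big(\mathbb E_\pi g^2-\eta\|g\|_\infty^2\big)\le\frac12\mathbb E\big|g^2(X_0)-g^2(X_1)\big|\le\sqrt{2\mathcal E(g)\,\mathbb E_\pi g^2}\le\frac\Phi2\,\mathbb E_\pi g^2+\frac{\mathcal E(g)}\Phi.$$

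Over the two choices of $g$, the energies sum to at most $\mathcal E(f)$ and the squared suprema sum to at most one. Consequently,

$$\operatorname{Var}_\pi f\le2\eta+\frac{2\mathcal E(f)}{\Phi^2}.$$

By laziness, $2P-I$ is a contraction of $\ell_2(\pi)$, which gives $\langle Pf,Pf\rangle_\pi\le\langle f,Pf\rangle_\pi$. Thus $\operatorname{Var}_\pi Pf\le\operatorname{Var}_\pi f-\mathcal E(f)$. Combining the two variance bounds and iterating, we obtain

$$\operatorname{Var}_\pi P^tf\le2\eta+e^{-\Phi^2t/2}.$$

The time reversal $P^*$ is lazy and has the same $\Phi$, because $Q(A,A^c)=Q(A^c,A)$. It therefore obeys the same bound. By the Cauchy–Schwarz inequality,

$$\alpha(2t)=\sup_{A,B}\big|\operatorname{Cov}_\pi\big((P^*)^t\mathbf 1_A,P^t\mathbf 1_B\big)\big|\le2\eta+e^{-\Phi^2t/2}.$$

Hence $t^\flat(3\eta)\le2\lceil2\Phi^{-2}\log(1/\eta)\rceil$. Corollary 4.1, applied at precision $3\eta=\xi/3$, completes the proof. ∎
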